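# Convex Weighted Wilcoxon Regression with Asymptotic Breakdown Point One Half

Claude

*Autonomous unpublished manuscript*

**Summary.** Regression estimators with a high breakdown point usually minimize a nonconvex criterion, or use weights computed from a preliminary robust fit. We show that neither is necessary. We construct pair weights for the weighted Wilcoxon dispersion that depend on the covariates alone, so that estimation is a single linear program. For any fixed number $d$ of covariates having a joint density, the breakdown point against outliers in both the covariates and the response tends to $1/2$. If, in addition, the covariates have finite second moments and the errors have a square-integrable density, the estimator is asymptotically equivalent to the unweighted Wilcoxon estimator, and its SCAD version has the oracle property. A convex variant with the same limiting breakdown point is equivalent to least squares when the error variance is also finite. The guarantees require a sample size exponential in $d$, and this is unavoidable. For normal covariates and $d\to\infty$, $n\ge d^{10d}$ suffices for breakdown point $1/2$, whereas no pair weights depending only on the design exceed $1/6$ when $\log n=o(d)$.

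**Key words:** Breakdown point; Convex loss; Leverage points; Oracle property; Pairwise differences; Rank regression; Variable selection.

## 1. Introduction

A convex regression criterion has no spurious local minima, needs no starting value, and remains convex under an $L_1$ penalty. Wang and Li (2009) built their WW-SCAD method on this observation. They minimized a weighted sum of absolute differences between residuals, with weights chosen from the covariates to restrain leverage points. Their robustness theorem concerns a contaminated fraction of order $n^{-1/2}$, and their nonconstant weights lose the oracle covariance. This leaves a basic question. How much contamination can such a criterion withstand, and at what cost in efficiency?

Earlier work suggests a discouraging answer.

- Generalized M-estimators have breakdown points that decrease to zero with the dimension (Maronna, Bustos and Yohai, 1979).
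- For the weighted Wilcoxon estimator of Sievers (1983), with weights given by a fixed function of the two design points, the breakdown point obtained by Naranjo and Hettmansperger (1994) does not exceed $1/3$.
- Choosing row weights from the whole design improves $L_1$ regression (Ellis and Morgenthaler, 1992; Giloni, Simonoff and Sengupta, 2006). Filtering the covariates before a convex fit tolerates a small constant fraction of outliers under moment conditions (Pensia, Jog and Loh, 2020).

The value $1/2$, which is the largest possible under regression equivariance, has been reached by other means. These include nested medians (Siegel, 1982), nonconvex criteria (Rousseeuw, 1984; Yohai, 1987), and weights computed from the residuals of an initial high-breakdown fit (Chang et al., 1999; Gervini and Yohai, 2002). Penalized high-breakdown methods inherit the nonconvexity (Alfons, Croux and Gelper, 2013; Smucler and Yohai, 2017).

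This paper shows that the criterion of Wang and Li can itself reach $1/2$, with no first-order loss of efficiency, in every fixed dimension and for covariates with a joint density. The assumptions needed for efficiency are in Section 3.1. To our knowledge, this is the first such result for an explicit convex criterion whose weights ignore the response.

The construction uses a freedom that product weights $h(\mathbf x_i)h(\mathbf x_j)$ discard. We place heavy weights on consecutive points of short paths that run almost parallel to a coordinate axis. Two facts then apply.

1. An outlier on a path touches two edges, but it can push at most one of them in a given direction. This gives breakdown point $1/2$.
2. Near the true parameter, the edges entering and leaving a point have nearly cancelling scores, and short edges contribute almost no curvature. The added term is therefore invisible at the scale $n^{-1/2}$.

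Weighting a pair by its inverse spacing is familiar from the Theil–Sen estimator (Sen, 1968). Differencing neighbouring observations to remove other covariates is also an established device (Yatchew, 1997).

Section 2 defines the weights. Section 3 treats breakdown, efficiency and the necessary sample size. Section 4 gives two exact finite-sample examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Path-Weighted Wilcoxon Method

Consider the model
$$Y_i=\alpha+\mathbf x_i'\boldsymbol\beta_0+\epsilon_i,\qquad \mathbf x_i\in\mathbb R^d,\quad i=1,\dots,n,$$
and put $e_i=Y_i-\mathbf x_i'\boldsymbol\beta$. For symmetric weights $b_{ij}\ge0$, the weighted Wilcoxon estimator minimizes
$$D(\boldsymbol\beta)=n^{-1}\sum_{i<j}b_{ij}|e_i-e_j|.\tag{1}$$
Given a minimizer $\tilde{\boldsymbol\beta}$ of (1), the WW-SCAD estimator minimizes
$$D(\boldsymbol\beta)+n\sum_{l=1}^d p'_\lambda(|\tilde\beta_l|)\,|\beta_l|.\tag{2}$$
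Here $p'_\lambda$ is the SCAD derivative (Fan and Li, 2001; Zou and Li, 2008). We use only that it is nonnegative, equals $\lambda$ on $[0,\lambda]$, and vanishes on $[a\lambda,\infty)$, where $a>2$. The intercept may be estimated afterwards by the median residual.

### 2.1 *The path weights*

Standardize the covariates as $\mathbf z_i=\mathbf A(\mathbf x_i-\boldsymbol\mu)$, where $\boldsymbol\mu$ and the nonsingular matrix $\mathbf A$ depend only on the design. Choose an integer $L\ge2$ and set
$$R=\lceil\log L\rceil,\qquad \kappa=L^{1/4},\qquad h=\frac1{L^3(L+1)}.$$
Divide the cube $[-R,R)^d$ into $N=(2R/h)^d$ cubic cells of side $h$. Let $n_c$ be the number of points $\mathbf z_i$ in cell $c$.

Fix an axis $k$. Cut each line of cells parallel to this axis into consecutive blocks of $L^2(L+1)$ cells. Split each block into $L+1$ *rods*, according to the position of a cell modulo $L+1$. Thus a rod consists of $L^2$ equally spaced cells within a distance $1/L$.

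Let $n_{(L)}$ denote the $L$th largest cell count in a rod. If $\mathbf z_i$ and $\mathbf z_j$ lie in different cells $c,c'$ of that rod, put
$$\pi_{ij}^{(k)}=\frac{\big(\min\{n_c,n_{c'},n_{(L)}\}-\max_{c''}n_{c''}\big)_+}{n_cn_{c'}}.$$
The maximum is over the cells of the rod strictly between $c$ and $c'$, and is zero if there are none. For all other pairs put $\pi^{(k)}_{ij}=0$. The numerator is a weighted form of the horizontal visibility graph of the counts (Luque et al., 2009).

The *path weights* are
$$b_{ij}=\min\Big\{1,\frac{R}{\|\mathbf z_i-\mathbf z_j\|_\infty}\Big\}+\kappa n\sum_{k=1}^d\frac{\pi^{(k)}_{ij}}{|z_{ik}-z_{jk}|},\tag{3}$$
where terms with $\pi_{ij}^{(k)}=0$ are omitted. With these weights we call the minimizers of (1) and (2) the PW and PW-SCAD estimators. The criterion splits as
$$D=D_0+\kappa\sum_{k=1}^dV_k,\qquad V_k(\boldsymbol\beta)=\sum_{i<j}\pi^{(k)}_{ij}\frac{|e_i-e_j|}{|z_{ik}-z_{jk}|},\tag{4}$$
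where $D_0$ is the Wilcoxon dispersion with very distant pairs downweighted.

### 2.2 *Computation*

Once the covariates are standardized, (3) can be evaluated by counting, in $O(dn^2)$ operations. As in Wang and Li (2009), each of (1) and (2) is then an $L_1$ regression on pairwise differences, with $d$ additional rows for the penalty. The PW estimator is regression and scale equivariant, because the weights do not involve the responses.

Two standardizations are natural. Coordinatewise medians and median absolute deviations are inexpensive and remove the units of measurement. Alternatively, one may standardize by the minimum volume ellipsoid of the covariates, as Wang and Li do, and fix the remaining rotation by applying Gram–Schmidt to the standardized points in index order. If ties between ellipsoids are also broken by indices, the $\mathbf z_i$ are affine invariant and the PW estimator is affine equivariant. This second choice requires a nonconvex computation on the covariates; the first does not.

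## 3. Asymptotic Properties

### 3.1 *Notation and assumptions*

An $m$-*contamination* replaces at most $m$ observations $(\mathbf x_i,Y_i)$ by arbitrary values, chosen with full knowledge of the sample. The standardization and the weights are recomputed from the contaminated data. The breakdown point $\mathrm{BP}$ is $m/n$ for the smallest $m$ such that the minimizers, over all $m$-contaminations, form an unbounded set (Donoho and Huber, 1983). All statements below apply to every minimizer.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Except in Section 3.4, $d$ is fixed.

**(A1)** The pairs $(\mathbf x_i,\epsilon_i)$ are independent and identically distributed, and $\mathbf x_i$ has a Lebesgue density.

**(A2)** For each $\delta<1/2$ there is a constant $\Lambda$ such that, with probability tending to one, $\|\mathbf A\|,\|\mathbf A^{-1}\|,\|\boldsymbol\mu\|\le\Lambda$ for every $\delta n$-contamination.

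**(A3)** The covariates have a finite covariance matrix $\boldsymbol\Sigma$. The errors are independent of the covariates and have a density $f$ with $\varphi=\int f^2<\infty$.

Under (A1), both standardizations of Section 2.2 satisfy (A2); see Appendix A.3. So does any fixed choice of $\mathbf A$ and $\boldsymbol\mu$.

### 3.2 *Breakdown point and selection under gross contamination*

**THEOREM 1:** *Assume (A1) and (A2), and fix $\delta<1/2$. There are constants $L_0$ and $C$ such that, for every sequence $L=L_n$ with $L_0\le L\le n^{1/(5d)}$, the following hold with probability tending to one, simultaneously for all $\delta n$-contaminations.*

*(a) The PW estimator satisfies $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|<CL^3$.*

*(b) The PW-SCAD estimator lies in a bounded set that depends neither on the contamination nor on $\lambda$.*

*(c) If $\lambda\ge CL^3$ and every nonzero coefficient exceeds $(a+1)\lambda$ in absolute value, the PW-SCAD selects exactly the true model.*

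*In particular, if $L\to\infty$ with $L\le n^{1/(5d)}$, the breakdown point of the PW estimator tends to $1/2$ in probability, and that of the PW-SCAD is at least $1/2-o_p(1)$.*

No moment or symmetry condition is needed here. Part (c) concerns strong signals, but it permits almost half the sample to be replaced.

### 3.3 *Efficiency and the oracle property*

Let $\hat{\boldsymbol\beta}_W$ be the ordinary Wilcoxon estimator, for which $b_{ij}\equiv1$, and put $\tau=(\sqrt{12}\,\varphi)^{-1}$. Write $\boldsymbol\beta_0=(\boldsymbol\beta_{10}',\mathbf 0')'$, where $\boldsymbol\beta_{10}$ contains the nonzero coefficients, and partition other vectors and $\boldsymbol\Sigma$ accordingly.

**THEOREM 2:** *Assume (A1)–(A3), and let $L\to\infty$ with $L\le n^{1/(5d)}$.*

*(a) The PW estimator satisfies $\sqrt n(\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}_W)\to\mathbf 0$ in probability. Hence $\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)\to N(\mathbf 0,\tau^2\boldsymbol\Sigma^{-1})$ in distribution.*

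*(b) If $\lambda\to0$ and $\sqrt n\lambda\to\infty$, the PW-SCAD estimator satisfies $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and*
$$\sqrt n(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\to N(\mathbf 0,\tau^2\boldsymbol\Sigma_{11}^{-1}).$$

The covariance in (b) is that of the unweighted Wilcoxon estimator fitted to the true model. This holds although the weights involve every candidate covariate and the errors may be skewed.

The bias bound in Theorem 1(a) grows with $L$. Keeping $L$ fixed gives a bound that is uniform in $n$, at an arbitrarily small cost on clean data.

**COROLLARY 1:** *Assume (A1)–(A3). For every $\delta<1/2$ and $\eta>0$ there are a fixed $L$ and a constant $B$ with the following properties. With probability tending to one, $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\le B$ for all $\delta n$-contaminations. On uncontaminated data,*
$$\limsup_nP\big(\sqrt n\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}_W\|>\eta\big)\le\eta.$$

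The path term can also protect least squares. Let $I$ index the observations with $\mathbf z_i\in[-R,R)^d$, and let $\bar e_I$ be their mean residual.

**COROLLARY 2:** *Replace $D_0$ in (4) by the convex function $\{n\sum_{i\in I}(e_i-\bar e_I)^2\}^{1/2}$. Then Theorem 1 remains true. If the assumptions of Theorem 2 hold and $\sigma^2=\operatorname{var}(\epsilon_i)<\infty$, Theorem 2 remains true with the least squares estimator in place of $\hat{\boldsymbol\beta}_W$ and $\sigma$ in place of $\tau$.*

Thus one convex criterion combines asymptotic breakdown point $1/2$ with full efficiency at normal errors.

### 3.4 *The required sample size*

The construction needs observations that nearly agree in all covariates but one. The next theorem shows that an exponential sample size is necessary for every choice of pair weights.

**THEOREM 3:** *Let the $\mathbf x_i$ be independent $N(\mathbf 0,\mathbf I_d)$ vectors, let the responses be arbitrary, and let $n,d\to\infty$.*

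*(a) If $n\ge d^{10d}$, the PW estimator with $\mathbf A=\mathbf I_d$, $\boldsymbol\mu=\mathbf 0$ and $L=d^2$ has $\mathrm{BP}\to1/2$ in probability.*

*(b) If $\log n=o(d)$, then with probability tending to one, (1) has $\mathrm{BP}\le1/6$ for every choice of nonnegative weights depending only on the design. Replacing responses alone suffices to cause breakdown.*

## 4. Examples

When the design already consists of straight paths, the path term alone is exactly optimal in finite samples. Both examples follow from Lemma 1 of the Appendix.

*Example 1.* Let $d=1$, with distinct design points before and after contamination. Give each pair of consecutive points the reciprocal of their spacing as weight, and give all other pairs weight zero. The estimator is the median of the successive slopes, which is not new. Lemma 1 bounds it whenever $2m<n-1$. Its breakdown point is therefore $\lfloor n/2\rfloor/n$, the maximum under regression equivariance (Rousseeuw and Leroy, 1987).

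*Example 2.* Take a full factorial design with $d$ quantitative factors at $q$ levels each, and allow outliers in the responses. Give neighbours along each axis the reciprocal of their spacing as weight. There are $n/q$ paths per axis, so Lemma 1 bounds the estimator whenever $2m<n-n/q$. No regression equivariant estimator does better, because $n/q$ design points lie on one hyperplane. With five levels the breakdown point is $40\%$, whatever the number of factors.

These examples illustrate robustness only. The efficiency in Theorem 2 comes from $D_0$ and from the averaging within cells.

## 5. Summary

For a fixed number of jointly continuous covariates, suitable pair weights give the convex weighted Wilcoxon criterion the best possible asymptotic breakdown point. Under (A3), they also preserve the limit law and the oracle property of the unweighted method.

The results have three limitations. Theorem 1 does not cover discrete covariates. Exact asymptotic equivalence is proved only with a bias bound that grows with $L$. Finally, the tuning in (3) was chosen to make the proofs short and requires extremely large samples; we have not studied its numerical performance. Theorem 3 shows that the exponential dependence on $d$ cannot be removed, but it leaves a factor $\log d$ in the exponent unresolved.

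## Appendix: Proofs

### A.1 *Representation by paths*

Fix an axis $k$. For each rod and each level $t=1,\dots,n_{(L)}$, list in axial order the cells of the rod with $n_c\ge t$. Choose one observation uniformly and independently from each listed cell, and join consecutive choices to form a path.

Cells $c,c'$ are consecutive at level $t$ exactly when
$$\max_{c''}n_{c''}<t\le\min\{n_c,n_{c'},n_{(L)}\}.$$
Hence $\pi^{(k)}_{ij}$ is the expected number of paths having $\{i,j\}$ as an edge. Consequently $V_k$ is the expected sum of $|e_i-e_j|/|z_{ik}-z_{jk}|$ over all edges.

Call a cell *crowded* if $n_c>n_{(L)}$. The following facts hold for every design.

**(P1)** The expected number of paths through an observation is at most one. It equals one unless the observation is outside the cube or in a crowded cell. Each rod has fewer than $L$ crowded cells.

**(P2)** There are at most $n/L$ paths, since each has at least $L$ vertices. Also $\sum_{i<j}\pi_{ij}^{(k)}\le n$ and $\sum_j\pi^{(k)}_{ij}\le2$.

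**(P3)** Points in different cells of a rod satisfy $Lh\le|z_{ik}-z_{jk}|\le1/L$, and $|z_{il}-z_{jl}|\le|z_{ik}-z_{jk}|/L$ for $l\ne k$.

**(P4)** $\sum_{i<j}(\pi_{ij}^{(k)})^2\le N$.

To verify (P4), let $m_{cc'}$ be the numerator of $\pi^{(k)}_{ij}$. The pairs between $c$ and $c'$ contribute $m_{cc'}^2/(n_cn_{c'})\le m_{cc'}/n_c$. The sum of $m_{cc'}$ over the cells $c'$ following $c$ is at most $n_c$, so each cell contributes at most one.

For two parameter values $\boldsymbol\beta,\boldsymbol\beta^\circ$, put $\boldsymbol\gamma=(\mathbf A')^{-1}(\boldsymbol\beta-\boldsymbol\beta^\circ)$. Then $(\mathbf x_i-\mathbf x_j)'(\boldsymbol\beta-\boldsymbol\beta^\circ)=(\mathbf z_i-\mathbf z_j)'\boldsymbol\gamma$. By (3), (P2) and (P3),
$$|D_0(\boldsymbol\beta)-D_0(\boldsymbol\beta^\circ)|\le nR\|\boldsymbol\gamma\|_1,\qquad |V_k(\boldsymbol\beta)-V_k(\boldsymbol\beta^\circ)|\le n\|\boldsymbol\gamma\|_1.\tag{5}$$

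### A.2 *A deterministic bound*

**LEMMA 1:** *Consider planar points with strictly increasing abscissae, of which $g$ are called good and $o$ are not. Suppose that the slope between any two good points is at most $B$ in absolute value. If $s_1,s_2,\dots$ are the slopes between consecutive points, then for every real $\gamma$,*
$$\sum_r\big(|s_r-\gamma|-|s_r|\big)\ge(g-o-1)|\gamma|-2Bg.$$

*Proof.* By symmetry, take $\gamma\ge0$. Every summand is at least $-\gamma$, which settles the case $g=0$.

The slope between two successive good points is a convex combination of the intervening $s_r$. One of these is therefore at most $B$, and its summand is at least $\gamma-2B$. This identifies $g-1$ distinct edges. The remaining $o$ edges each contribute at least $-\gamma$. ∎

**LEMMA 2:** *Fix any sample and any $\alpha^\circ,\boldsymbol\beta^\circ,M$. Let $\mathcal G$ be a set of observations with $|Y_i-\alpha^\circ-\mathbf x_i'\boldsymbol\beta^\circ|\le M$. Let $U$ be the maximum, over axes, of the number of members of $\mathcal G$ outside the cube or in crowded cells. Suppose that*
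$$\Gamma=\frac{2|\mathcal G|-n-U}{n}-\frac{d+1}{L}-\frac R\kappa>0.$$
*Then $D(\boldsymbol\beta)\le D(\boldsymbol\beta^\circ)$ implies $\|\boldsymbol\gamma\|_1\le8dML^3/\Gamma$.*

*Proof.* Put $r_i=Y_i-\alpha^\circ-\mathbf x_i'\boldsymbol\beta^\circ$. On an edge of a path along axis $k$, let $s=(r_j-r_i)/(z_{jk}-z_{ik})$. By (P3),
$$\frac{|e_i-e_j|}{|z_{ik}-z_{jk}|}\ge|s-\gamma_k|-\frac{\|\boldsymbol\gamma\|_1}L,$$
while the left side equals $|s|$ at $\boldsymbol\beta^\circ$. The slope between two members of $\mathcal G$ on a path is at most $B=2M/(Lh)\le4ML^3$ in absolute value.

Apply Lemma 1 to each path, sum, and take expectations. By (P1), the expected total number of good vertices lies between $|\mathcal G|-U$ and $n$. The expected total number of other vertices is at most $n-|\mathcal G|$. With (P2), this gives
$$V_k(\boldsymbol\beta)-V_k(\boldsymbol\beta^\circ)\ge|\gamma_k|\Big(2|\mathcal G|-n-U-\frac nL\Big)-2Bn-\frac{n\|\boldsymbol\gamma\|_1}{L}.$$
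Summing over $k$ and using (5), we obtain
$$D(\boldsymbol\beta)-D(\boldsymbol\beta^\circ)\ge\kappa n\big(\Gamma\|\boldsymbol\gamma\|_1-2dB\big).$$
The claim follows. ∎

### A.3 *Proof of Theorem 1*

Set $\eta=(1-2\delta)/8$, and take $\Lambda$ from (A2). We first bound $U$ uniformly over contaminations.

Let $\mathcal C$ consist of all sets $\{\mathbf x:\mathbf A(\mathbf x-\boldsymbol\mu)\in Q\}$, where $\mathbf A,\boldsymbol\mu$ are arbitrary and $Q$ is a union of cells. For $n$ fixed points, their cell indices along one axis are determined by the signs of $n(2R/h+1)$ affine functions of $d+1$ parameters. Counting the faces of this hyperplane arrangement bounds the shatter coefficient of $\mathcal C$ by
$$s(n)\le2^N(C_dnR/h)^{d(d+1)}.$$
Since $L\le n^{1/(5d)}$, we have $N=o(n)$, and so $\log s(n)=o(n)$.

Let $P_n$ be the empirical law of the original covariates and $P$ their true law. The inequality of Vapnik and Chervonenkis (1971), in the form
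$$\Pr\Big(\sup_{\mathcal C}|P_n-P|>u\Big)\le8s(n)e^{-nu^2/32},$$
shows that the supremum is at most $\eta/2$ with probability tending to one.

Suppose $\|\mathbf A\|,\|\mathbf A^{-1}\|,\|\boldsymbol\mu\|\le\Lambda$. The probability of falling outside the cube is at most $P(\|\mathbf x\|\ge R/\Lambda-\Lambda)$. By (P1), the crowded cells for any one axis correspond to a set of $\mathbf x$-volume at most $\Lambda^d(2R)^d/L$, whatever the contamination. As $L\to\infty$, we have $R\to\infty$ and this volume tends to zero.

By absolute continuity, we can choose $L_0$ so that for $L\ge L_0$ both probabilities are at most $\eta$, and also $(d+1)/L+R/\kappa\le\eta$. Thus, with probability tending to one, every set $\mathcal G$ of unreplaced observations has $U\le3\eta n$ under every $\delta n$-contamination.

*Part (a).* Choose $M$ with $P(|\epsilon_i|>M)<\eta$. Take $(\alpha^\circ,\boldsymbol\beta^\circ)=(\alpha,\boldsymbol\beta_0)$, and let $\mathcal G$ contain the unreplaced observations with $|\epsilon_i|\le M$. With probability tending to one, $|\mathcal G|\ge(1-\delta-\eta)n$, so $\Gamma\ge2\eta$. Lemma 2 gives a constant $C$ such that
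$$D(\boldsymbol\beta)\le D(\boldsymbol\beta_0)\quad\Longrightarrow\quad\|\boldsymbol\beta-\boldsymbol\beta_0\|<CL^3.\tag{6}$$

*Part (b).* The penalty is nonnegative and vanishes at zero. Every minimizer of (2) therefore satisfies $D(\hat{\boldsymbol\beta})\le D(\mathbf 0)$. Apply Lemma 2 with $\alpha^\circ=0$ and $\boldsymbol\beta^\circ=\mathbf 0$, taking all unreplaced observations as $\mathcal G$ and the largest original $|Y_i|$ as $M$.

*Part (c).* Enlarge $C$ so that, by (5), the Lipschitz constant of $D$ in the $\ell_1$ norm is less than $nCL^3$. By (a), the factor $p'_\lambda(|\tilde\beta_l|)$ equals $\lambda$ for each zero coefficient and vanishes for each nonzero one. Setting the inactive coordinates to zero strictly decreases (2), unless they are zero already. Moreover, the penalty vanishes at $\boldsymbol\beta_0$, so (6) applies to $\hat{\boldsymbol\beta}$. Its active coordinates are therefore nonzero.

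Letting $\delta\uparrow1/2$ gives the lower bounds on the breakdown points. For the upper bound, add $\mathbf x_i'\mathbf v$ to $\lceil n/2\rceil$ responses, or subtract it from the remaining responses. The two resulting sets of minimizers of (1) differ by $\mathbf v$, which is arbitrary. Hence $\mathrm{BP}\le\lceil n/2\rceil/n$. ∎

*Verification of (A2).* By (A1) and the uniform law of large numbers for slabs, there are $w,\rho>0$ such that, with probability tending to one:

- every slab of width $w$ contains fewer than $(1/2-\delta)n/2$ original points;
- the exterior of the centred ball of radius $\rho$ contains fewer than $(1/2-\delta)n/2$ original points.

The minimum volume ellipsoid covering $\lfloor(n+d+1)/2\rfloor$ contaminated-sample points contains at least $(1/2-\delta)n$ original points. It therefore meets the ball and has width at least $w$ in every direction. Its volume is at most that of the ball, which itself covers enough points for large $n$. Its centre is thus bounded, and its axes are bounded above and away from zero.

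The same two facts confine each coordinate median to $[-\rho,\rho]$ and each median absolute deviation to $[w/2,2\rho]$.

### A.4 *Proof of Theorem 2 and the corollaries*

Write $\epsilon_{ij}=\epsilon_i-\epsilon_j$. Its density is continuous, is bounded by $\varphi$, and equals $\varphi$ at zero.

**LEMMA 3:** *Let symmetric $w_{ij}\ge0$ and antisymmetric $a_{ij}$ depend only on the design. Under (A3),*
$$\sum_{i<j}w_{ij}\big(|\epsilon_{ij}-a_{ij}|-|\epsilon_{ij}|\big)=-T+T^*,$$
*where $T^*\ge0$ and, conditionally on the design,*
$$3ET^2=\sum_i\Big(\sum_jw_{ij}a_{ij}\Big)^2+\sum_{i<j}w_{ij}^2a_{ij}^2,\qquad ET^*\le\varphi\sum_{i<j}w_{ij}a_{ij}^2.$$

*Proof.* Take $T=\sum_{i<j}w_{ij}a_{ij}\operatorname{sign}(\epsilon_{ij})$. Almost surely, the remainder for one pair is
$$\rho(\epsilon_{ij},a_{ij})=2\int_0^{a_{ij}}\{1(\epsilon_{ij}\le s)-1(\epsilon_{ij}\le0)\}\,ds.$$
It is nonnegative and has mean at most $\varphi a_{ij}^2$.

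Let $F$ be the error distribution function and $\xi_i=2F(\epsilon_i)-1$. Write $\operatorname{sign}(\epsilon_{ij})=\xi_i-\xi_j+\xi_{ij}$. The variables $\xi_i$ and $\xi_{ij}$, $i<j$, are centred and uncorrelated, and each has variance $1/3$. This gives the formula for $ET^2$. ∎

Fix $\mathbf t\in\mathbb R^d$. Put $a_{ij}=(\mathbf x_i-\mathbf x_j)'\mathbf t/\sqrt n$ and $\boldsymbol\gamma=(\mathbf A')^{-1}\mathbf t$, so that $\|\boldsymbol\gamma\|_1=O_p(1)$. We examine the increment of each part of $D$ from $\boldsymbol\beta_0$ to $\boldsymbol\beta_0+\mathbf t/\sqrt n$.

*Step 1: the path terms are negligible.* Use Lemma 3 with $w_{ij}=\kappa\pi^{(k)}_{ij}/|z_{ik}-z_{jk}|$. By (P3),
$$w_{ij}a_{ij}=\frac{\kappa\pi_{ij}^{(k)}}{\sqrt n}\big\{\gamma_k\operatorname{sign}(z_{ik}-z_{jk})+r_{ij}\big\},\qquad|r_{ij}|\le\frac{\|\boldsymbol\gamma\|_1}L.$$
The expression in braces is at most $\|\boldsymbol\gamma\|_1$ in absolute value. From (P2)–(P4),
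$$\sum_{i<j}w_{ij}a_{ij}^2\le\frac{\kappa\|\boldsymbol\gamma\|_1^2}L,\qquad\sum_{i<j}w_{ij}^2a_{ij}^2\le\frac{\kappa^2N\|\boldsymbol\gamma\|_1^2}n.$$

Now let $p_i=\sum_j\pi^{(k)}_{ij}\operatorname{sign}(z_{ik}-z_{jk})$. The two edges at an interior vertex cancel in this sum. Thus $p_i$ is the expected number of paths ending at $i$ minus the expected number starting there. By (P1) and (P2), $|p_i|\le1$ and $\sum_i|p_i|\le2n/L$. It follows that
$$\sum_i\Big(\sum_jw_{ij}a_{ij}\Big)^2\le\frac{2\kappa^2}{n}\sum_i\Big(\gamma_k^2p_i^2+\frac{4\|\boldsymbol\gamma\|_1^2}{L^2}\Big)\le\frac{8\kappa^2\|\boldsymbol\gamma\|_1^2}{L}.$$

We have $\kappa^2/L\to0$ and $\kappa^2N\le(4R)^dL^{4d+1/2}=o(n)$. By Lemma 3, the increment of $\kappa V_k$ is $o_p(1)$.

*Step 2: the downweighting of distant pairs is negligible.* Use Lemma 3 with
$$w_{ij}=n^{-1}\big(1-\min\{1,R/\|\mathbf z_i-\mathbf z_j\|_\infty\}\big).$$
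By Cauchy–Schwarz, all three sums in the lemma are bounded by a constant times
$$\|\mathbf t\|^2n^{-2}\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|^2\,1\big(\|\mathbf x_i-\mathbf x_j\|>R/\|\mathbf A\|\big).$$
This is $o_p(1)$, because $R\to\infty$ and the covariates have finite second moments.

*Step 3: the Wilcoxon expansion.* The unweighted dispersion has the classical expansion of Jaeckel (1972), which we check under (A3). Its linear term is $-\mathbf t'\mathbf S_n$, where
$$\mathbf S_n=n^{-3/2}\sum_{i<j}(\mathbf x_i-\mathbf x_j)\operatorname{sign}(\epsilon_{ij})\to N(\mathbf 0,\boldsymbol\Sigma/3)$$
by the central limit theorem for U-statistics.

The remainder is $n^{-1}\sum_{i<j}\rho(\epsilon_{ij},a_{ij})$. Its mean tends to $\varphi\,\mathbf t'\boldsymbol\Sigma\mathbf t$ by dominated convergence. Its variance is at most a constant times
$$nE\rho(\epsilon_{12},a_{12})^2\le4E\big[\{(\mathbf x_1-\mathbf x_2)'\mathbf t\}^2\,1(|\epsilon_{12}|\le|a_{12}|)\big]\to0.$$

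Combining the three steps gives
$$H_n(\mathbf t):=D(\boldsymbol\beta_0+\mathbf t/\sqrt n)-D(\boldsymbol\beta_0)=-\mathbf t'\mathbf S_n+\varphi\,\mathbf t'\boldsymbol\Sigma\mathbf t+o_p(1).\tag{7}$$

*Step 4: the minimizers.* Pointwise convergence in probability of convex functions to a deterministic limit is uniform on compact sets (Pollard, 1991). Apply this to $H_n(\mathbf t)+\mathbf t'\mathbf S_n$. The matrix $\boldsymbol\Sigma$ is positive definite by (A1), so every minimizer of $H_n$ equals $\boldsymbol\Sigma^{-1}\mathbf S_n/(2\varphi)+o_p(1)$. The unweighted dispersion has the same expansion, which proves (a).

For (b), part (a) shows that, with probability tending to one, the local form of (2) is
$$H_n(\mathbf t)+\sqrt n\lambda\|\mathbf t_2\|_1.$$
On any fixed ball, $H_n$ has a Lipschitz constant of order $O_p(1)$, since it is convex and uniformly $O_p(1)$ on a larger ball. As $\sqrt n\lambda\to\infty$, every minimizer over the ball has $\mathbf t_2=\mathbf 0$ with probability tending to one.

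By (7), the minimizers subject to $\mathbf t_2=\mathbf 0$ satisfy $\mathbf t_1=\boldsymbol\Sigma_{11}^{-1}\mathbf S_{n1}/(2\varphi)+o_p(1)$. They are interior to a sufficiently large ball with arbitrarily high probability. Convexity then identifies them with the global minimizers. This proves (b). ∎

*Proof of Corollary 1.* The first property holds for every fixed $L\ge L_0$ by Theorem 1(a). Suppose the second fails for all such $L$. Then there are increasing sample sizes $n_L\ge L^{5d}$ at which the displayed probability, with tuning $L$, exceeds $\eta$. Taking $L_n=L$ for $n_L\le n<n_{L+1}$ contradicts Theorem 2(a). ∎

*Proof of Corollary 2.* The new $D_0$ satisfies (5) by the triangle inequality, since $\|\mathbf z_i\|_\infty\le R$ for $i\in I$. It depends on $\boldsymbol\beta$ and the responses only through the residuals. The proof of Theorem 1 therefore applies unchanged.

Because $R\to\infty$, we have $n^{-1}\sum_{i\notin I}(1+\|\mathbf x_i\|^2)\to0$ in probability. At $\boldsymbol\beta_0+\mathbf t/\sqrt n$, it follows that
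$$\sum_{i\in I}(e_i-\bar e_I)^2=Q_n-2\mathbf t'\mathbf T_n+\mathbf t'\boldsymbol\Sigma\mathbf t+o_p(1).$$
Here $Q_n$ does not depend on $\mathbf t$, $Q_n/n\to\sigma^2$ in probability, and $\mathbf T_n=n^{-1/2}\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})\epsilon_i$. Restricting the last sum to $I$ and recentring changes it by a centred term whose conditional variance is $o_p(1)$.

Taking square roots and using Step 1 gives
$$H_n(\mathbf t)=\frac{-2\mathbf t'\mathbf T_n+\mathbf t'\boldsymbol\Sigma\mathbf t}{2\sigma}+o_p(1).$$
Step 4 now applies, with minimizer $\boldsymbol\Sigma^{-1}\mathbf T_n+o_p(1)$. This is the expansion of the least squares estimator. ∎

### A.5 *Proof of Theorem 3*

*Part (a).* With $L=d^2$, we have $(d+1)/L+R/\kappa\to0$ and $N=\exp\{(8+o(1))d\log d\}=o(n)$. The probability of falling outside the cube is at most $2d\,e^{-R^2/2}\to0$.

Along each line parallel to axis $k$, the crowded cells have total length at most $2R/L$. The conditional density of the $k$th covariate is less than one, so their union has probability at most $2R/L\to0$.

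Hoeffding's inequality, with a union bound over the $2^N$ unions of cells, now gives $U=o_p(n)$ uniformly over contaminations. Lemma 2, applied as in Theorem 1(b), gives $\mathrm{BP}\ge1/2-o_p(1)$. The upper bound is proved as before.

*Part (b).* We corrupt the tails of a projection, as Dwork, McSherry and Talwar (2007) did for $L_1$ regression. Averaging over the projection makes the argument apply to all weights.

Bernstein's inequality and $\log n=o(d)$ give
$$\max_{i,j}|d^{-1}\mathbf x_i'\mathbf x_j-1(i=j)|\to0$$
in probability. Condition on such a design. If all weights vanish, there is nothing to prove. Otherwise normalize them so that $\sum_{i<j}b_{ij}=1$.

Draw $\mathbf v\sim N(\mathbf 0,\mathbf I_d/d)$, and put $\zeta_i=\mathbf x_i'\mathbf v$ and $S=\{i:|\zeta_i|>t\}$ with $t=1.385$. Define
$$H=\sum_{i<j}b_{ij}|\zeta_i-\zeta_j|\{1-2\cdot1(i\notin S,\ j\notin S)\}.$$
Uniformly in $i\ne j$, the law of $(\zeta_i,\zeta_j)$ approaches that of two independent standard normal variables $Z,Z'$.

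Let $\phi$ and $\Phi$ denote the standard normal density and distribution function. Integration by parts gives
$$E|Z-Z'|\,1(|Z|,|Z'|\le t)=\frac2{\sqrt\pi}\{2\Phi(\sqrt2t)-1\}-4\phi(t)\{2\Phi(t)-1\}<0.562.$$
On the other hand, $E|Z-Z'|=2/\sqrt\pi>1.128$. Hence eventually $EH>0.003$ and $EH^2\le3$, uniformly over the weights.

Also $P(|Z|>t)<0.1661<1/6$, so Chebyshev's inequality gives $P(|S|>n/6)\to0$. By Cauchy–Schwarz, $E\{H\,1(|S|\le n/6)\}>0$ eventually. There is thus a vector $\mathbf v$ with $H>0$ and $|S|\le n/6$.

Replace $Y_i$ by $Y_i+K\zeta_i$ for $i\in S$, which leaves the weights unchanged. Fix a bounded set of parameters. For all sufficiently large $K$, throughout this set, $e_i-e_j$ has the sign of $\zeta_i-\zeta_j$ whenever the pair meets $S$ and $\zeta_i\ne\zeta_j$. The directional derivative of (1) along $\mathbf v$ is then at most $-H/n<0$. No minimizer lies in the bounded set, so $\mathrm{BP}\le1/6$. ∎
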